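# A DERIVATIVE-FREE PROOF OF LOCAL QUADRATIC CONVERGENCE OF BLOCK JACOBI-TYPE METHODS FOR EXACT NON-ORTHOGONAL JOINT DIAGONALISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shen and Hüper showed that their block Jacobi-type methods converge locally quadratically when a set of real symmetric matrices has an exact joint diagonaliser, unique up to the order and scale of its columns. We give a self-contained proof which uses no derivatives. Each optimal step is compared with an explicit step that erases two entries of the error, and an inequality between four scalars shows that the two steps agree up to a quadratic error. The argument covers the off-norm function and, for positive definite matrices, the log-likelihood function. Subproblems are minimised globally, with ties resolved in favour of the smallest step. An example shows that ties cannot be resolved arbitrarily.

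***Index Terms***— Non-orthogonal joint diagonalisation (NoJD), block Jacobi-type method, off-norm function, log-likelihood function, local quadratic convergence.

## 1. INTRODUCTION

Many approaches to blind source separation require a single congruence that makes several symmetric matrices diagonal. When the congruence need not be orthogonal, this task is called non-orthogonal joint diagonalisation (NoJD). The block Jacobi-type methods of Shen and Hüper [10] solve it by minimising a cost function over two columns at a time. Their main result, [10, Theorem 1], is local quadratic convergence to an exact and essentially unique joint diagonaliser.

The argument in [10] computes the Hessians of two cost functions on the oblique manifold, shows that each is block diagonal and positive definite, and then invokes a general theorem of Hüper [6]. In this calculus approach, see also [7], one shows that the optimal step depends smoothly on the iterate and that the derivative of a whole sweep vanishes at the solution. Later work on Newton-type substeps [8] and on non-symmetric problems [11] also rests on the Hessian. For the log-likelihood function, related quadratic convergence results concern Pham's algorithm [9] and a quasi-Newton method [1].

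The purpose of this paper is to prove the theorem of [10] directly. If the solution were known, a step could simply erase two entries of the error. The optimal step has no larger cost than this trial step, and this fact alone forces the two to nearly coincide. The proof therefore needs no Hessian, no smoothness of the step, no implicit function theorem and no general convergence theorem. The same comparison shows that the subproblems have global minimisers and locates all of them. Unlike [6], the argument is specific to joint diagonalisation.

Several ingredients are known. That an erased entry is refilled only to second order is the classical mechanism of Jacobi's eigenvalue method [5, 12]. Bounding the displacement of a minimiser by playing quadratic growth against a small Lipschitz perturbation is standard in optimisation [3]. The independence criterion for uniqueness is found in Afsari [2], and the reduction of the log-likelihood function to two columns goes back to Pham [9]. Everything we use is proved below.

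Section 2 sets up the problem and proves the two-column inequality. Section 3 applies it to both cost functions and proves the theorem. Section 4 explains why a rule for ties is needed.

## 2. MATHEMATICAL PRELIMINARIES

Let $C_1,\dots,C_n$ be real symmetric $m\times m$ matrices, $m\ge2$. A *joint diagonaliser* is an invertible matrix $X$ such that every $X^\top C_iX$ is diagonal. We assume throughout that one exists and that it is unique up to permutation and scaling of columns.

Norms are Euclidean or Frobenius. Let $\mathcal{OB}(m)$ be the set of invertible matrices $X=[x_1,\dots,x_m]$ with unit columns, and let $\operatorname{ddiag}(Z)$ and $\operatorname{off}(Z)$ be the diagonal and off-diagonal parts of $Z$. The off-norm and log-likelihood functions on $\mathcal{OB}(m)$ are

$$f_1(X)=\frac14\sum_{i=1}^n\|\operatorname{off}(X^\top C_iX)\|^2,\qquad f_2(X)=\frac12\sum_{i=1}^n\log\frac{\det\operatorname{ddiag}(X^\top C_iX)}{\det(X^\top C_iX)}.$$

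Whenever $f_2$ is used, the $C_i$ are assumed positive definite.

Fix a joint diagonaliser $X^*=[x_1^*,\dots,x_m^*]\in\mathcal{OB}(m)$, and put

$$c(x,y):=(x^\top C_iy)_{i=1}^n\in\mathbb R^n,\qquad d_p:=c(x_p^*,x_p^*).$$

The map $c$ is symmetric and bilinear, and $c(x_j^*,x_k^*)=0$ for $j\ne k$.

Uniqueness implies that *$d_j$ and $d_k$ are linearly independent for $j\neq k$*. Indeed, suppose $ad_j+bd_k=0$ with $(a,b)\ne0$, and choose $\tau\ne0$ with $a\tau^2\ne b$. Replacing $x_j^*,x_k^*$ by $x_j^*+\tau x_k^*$ and $a\tau x_j^*+bx_k^*$ then gives an essentially different joint diagonaliser.

We measure the error by the matrix

$$E(X):=\operatorname{off}\big((X^*)^{-1}X\big).$$

If $x,u$ are unit vectors and $\alpha\ge0$, then $|1-\alpha|\le\|x-\alpha u\|$, and so

$$\|x-u\|\le2\|x-\alpha u\|. \tag{1}$$

Near $X^*$, the diagonal of $(X^*)^{-1}X$ is positive. Applying (1) to each column of $X\in\mathcal{OB}(m)$ gives there

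$$\|X-X^*\|=O(\|E(X)\|). \tag{2}$$

From now on, $X\in\mathcal{OB}(m)$ satisfies $\|X-X^*\|\le\varepsilon$, with $\varepsilon$ sufficiently small. The threshold for $\varepsilon$ and all implied constants depend only on the $C_i$ and $X^*$.

Fix $j<k$. For $\theta=(\theta_{jk},\theta_{kj})\in\mathbb R^2$, let $\Theta$ be the $m\times m$ matrix with these two entries and zeros elsewhere. The update $\nu(\theta)=\nu_{jk}^{(X)}(\theta)$ of [10] is $X(I+\Theta)$ with its columns normalised. It replaces $x_j$ and $x_k$ by the normalisations of

$$x_j+\theta_{kj}x_k\quad\text{and}\quad x_k+\theta_{jk}x_j. \tag{3}$$

Its domain is $\theta_{jk}\theta_{kj}\neq1$, which is the condition for invertibility.

Let $\theta=O(\varepsilon)$ and write $X=X^*(I+F)$, so that $F=O(\varepsilon)$. Then $\nu(\theta)=X^*(I+F+\Theta+F\Theta)N$ with a diagonal matrix $N=I+O(\varepsilon)$. Hence

$$\nu(\theta)=X^*+O(\varepsilon),\qquad E(\nu(\theta))=E(X)+\Theta+O(\varepsilon^2). \tag{4}$$

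Define the *trial step*

$$\theta^\circ:=-\big(E(X)_{jk},\,E(X)_{kj}\big)=O(\varepsilon),$$

and let $u,v$ be columns $j,k$ of $\nu(\theta^\circ)$. By (4), the matrix $W=(X^*)^{-1}\nu(\theta^\circ)$ equals $I+O(\varepsilon)$, and its entries $w_{jk},w_{kj}$ are $O(\varepsilon^2)$. Therefore

$$c(u,v)=\sum_{p=1}^m w_{pj}w_{pk}\,d_p=O(\varepsilon^2). \tag{5}$$

Every update takes its two new columns from the unit circle $S$ of the plane $\operatorname{span}(x_j,x_k)=\operatorname{span}(u,v)$. The following inequality holds on the whole of this circle.

**Lemma 1** *For all $x,y\in S$, after possibly exchanging $x,y$ and changing their signs,*

$$\rho:=\|x-u\|+\|y-v\|=O\big(\|c(x,y)\|+\varepsilon^2\big).$$

*Proof.* Write $x=\alpha u+\beta v$ and $y=\gamma u+\delta v$. The coefficients are bounded, since $u,v$ are close to the independent vectors $x_j^*,x_k^*$. Choose the order so that $|\beta\gamma|\le|\alpha\delta|$, and the signs so that $\alpha,\delta\ge0$. By (5),

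$$c(x,y)=\alpha\gamma\,c(u,u)+\beta\delta\,c(v,v)+O(\varepsilon^2).$$

Since $c(u,u),c(v,v)$ are close to the independent vectors $d_j,d_k$, we obtain

$$\eta:=|\alpha\gamma|+|\beta\delta|=O\big(\|c(x,y)\|+\varepsilon^2\big).$$

The choice of order gives $|\beta\gamma|^2\le|\alpha\gamma|\,|\beta\delta|\le\eta^2$. As $x,y,u,v$ are unit vectors, $|\alpha|+|\beta|\ge1$ and $|\gamma|+|\delta|\ge1$. Thus

$$|\beta|+|\gamma|\le|\beta|\big(|\gamma|+|\delta|\big)+|\gamma|\big(|\alpha|+|\beta|\big)\le3\eta,$$

and (1) yields $\rho\le2(|\beta|+|\gamma|)\le6\eta$. ∎

## 3. CONVERGENCE OF BLOCK JACOBI-TYPE METHODS FOR EXACT NOJD

Section 3.1 locates all pairs of columns that are at least as good as $(u,v)$. Section 3.2 deduces the effect of one step and of one sweep.

### 3.1. The Cost Functions on Two Columns

Replace columns $j,k$ of $X$ by independent vectors $x,y\in S$. For $t=1,2$, we express $f_t$ as a strictly increasing function of a quantity $\varphi_t(x,y)$. Both $\varphi_1$ and $\varphi_2$ will be continuous on all of $S\times S$ and unaffected by the order and signs of $x,y$.

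#### 3.1.1. The Off-norm Function

Collecting the terms that involve $x$ or $y$ gives $f_1=\text{const}+\frac12\varphi_1$, where

$$\varphi_1(x,y):=\|c(x,y)\|^2+h(x)+h(y),\qquad h(x):=\sum_{p\ne j,k}\|c(x,x_p)\|^2.$$

For $p\ne j,k$, both $c(x_j,x_p)$ and $c(x_k,x_p)$ are $O(\varepsilon)$. So on $\operatorname{span}(x_j,x_k)$, the function $h$ is a quadratic form of norm $O(\varepsilon^2)$, and its Lipschitz constant on $S$ is $O(\varepsilon^2)$. Together with (5), this shows that $\varphi_1(x,y)\le\varphi_1(u,v)$ implies

$$\|c(x,y)\|^2=O(\varepsilon^4+\varepsilon^2\rho), \tag{6}$$

where $\rho=\|x-u\|+\|y-v\|$ as before.

#### 3.1.2. The Log-likelihood Function

Put

$$r_i(x,y):=\frac{(x^\top C_iy)^2}{(x^\top C_ix)(y^\top C_iy)}\in[0,1].$$

Write $[x,y]=[x_j,x_k]G$. The replacement multiplies both $\det(X^\top C_iX)$ and its principal minor on the indices $j,k$ by $(\det G)^2$, so their ratio does not depend on $x,y$. The new minor is $(x^\top C_ix)(y^\top C_iy)(1-r_i)$. Hence

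$$f_2=\text{const}-\tfrac12\log(1-\varphi_2),\qquad \varphi_2:=1-\prod_{i=1}^n(1-r_i).$$

We have $\max_i r_i\le\varphi_2\le\sum_i r_i$, and the denominators of the $r_i$ lie between positive constants. Thus $\varphi_2(x,y)\le\varphi_2(u,v)$ implies $\|c(x,y)\|^2=O(\|c(u,v)\|^2)=O(\varepsilon^4)$. In particular, (6) holds again, and both cost functions lead to the same conclusion.

**Lemma 2** *Let $t\in\{1,2\}$. If $x,y\in S$ and $\varphi_t(x,y)\le\varphi_t(u,v)$, then $(x,y)=(u,v)+O(\varepsilon^2)$ up to order and signs.*

*Proof.* Choose the order and signs as in Lemma 1. That lemma and (6) give $\rho^2\le M(\varepsilon^4+\varepsilon^2\rho)$ for a constant $M$. So either $\rho\le\varepsilon^2$ or $\rho\le2M\varepsilon^2$. ∎

### 3.2. The Algorithm and Its Convergence

**Algorithm 1** *Block Jacobi-type NoJD method of [10], for $t\in\{1,2\}$*

> Step 1: Choose $X_0\in\mathcal{OB}(m)$.
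>
> Step 2: For $s=1,2,\dots$, start from $X=X_{s-1}$ and perform one sweep. That is, for each pair $j<k$ in turn, set $X\leftarrow\nu_{jk}^{(X)}(\theta^*)$, where $\theta^*$ is a global minimiser of $f_t\circ\nu_{jk}^{(X)}$. If there are several, take any one of least norm. Call the result $X_s$.

We omit the stopping test, since we study the infinite sequence. In [10], the step is written as an argmin, and it is set to zero when the subproblem is constant. Other ties are left unspecified there. The least-norm rule includes the constant case, and Section 4 shows that some rule is necessary.

**Lemma 3** *The step $\theta^*$ exists, $\theta^*=O(\varepsilon)$, and $\nu(\theta^*)=\nu(\theta^\circ)+O(\varepsilon^2)$.*

*Proof.* The function $\varphi_t$ has a minimiser on the compact set $S\times S$. By Lemma 2, we may take it to be $(u,v)+O(\varepsilon^2)=(x_j,x_k)+O(\varepsilon)$. Expanding this pair in the basis $x_j,x_k$ shows that it arises from (3) with some $\theta=O(\varepsilon)$. This $\theta$ minimises $f_t\circ\nu$ globally. Since $f_t\circ\nu$ is continuous on the closed ball of radius $\|\theta\|$ about zero, a minimiser $\theta^*$ of least norm exists, and every such minimiser is $O(\varepsilon)$.

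The two new columns of $\nu(\theta^*)$ satisfy the hypothesis of Lemma 2. By (4) they equal $(u,v)+O(\varepsilon)$. The four vectors $\pm u,\pm v$ are uniformly separated, so the conclusion of Lemma 2 holds without any exchange or change of sign. The other columns of $\nu(\theta^*)$ and $\nu(\theta^\circ)$ are those of $X$. ∎

**Theorem 1** *Let the real symmetric matrices $C_1,\dots,C_n$ have a joint diagonaliser $X^*\in\mathcal{OB}(m)$, unique up to permutation and scaling of columns. Let $t=1$, or let $t=2$ and all $C_i$ be positive definite. Then there are $K,\varepsilon_0>0$ such that, whenever $\|X_0-X^*\|\le\varepsilon_0$, Algorithm 1 is well defined, $X_s\to X^*$, and*

$$\|X_s-X^*\|\le K\|X_{s-1}-X^*\|^2\qquad\text{for all }s\ge1.$$

*Proof.* Let $\varepsilon=\|X_{s-1}-X^*\|$ be small. By Lemma 3 and (4), a step increases the distance to $X^*$ by at most a constant factor. A sweep has $m(m-1)/2$ steps, so Lemma 3 and (4) apply throughout it, with a constant multiple of $\varepsilon$ in place of $\varepsilon$.

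Since $E$ is linear, they show that the step on $(j,k)$ makes the entries $(j,k)$ and $(k,j)$ of $E$ of size $O(\varepsilon^2)$, and changes every other entry by $O(\varepsilon^2)$. Each off-diagonal entry is therefore $O(\varepsilon^2)$ from its own step until the end of the sweep. So $E(X_s)=O(\varepsilon^2)$, and (2) gives $\|X_s-X^*\|\le K\varepsilon^2$.

Finally, take $\varepsilon_0$ small enough for this estimate to hold, and with $K\varepsilon_0\le\frac12$. Every sweep then at least halves the error, and the theorem follows by induction. ∎

The proof allows any order of the pairs, and the order may change between sweeps. It also covers two other readings of the subproblem. First, formula (22) of [10] keeps only the term $\|c(x,y)\|^2$ of $\varphi_1$. For that version, put $h=0$ in Section 3.1.1. Second, one may minimise over a fixed neighbourhood of $\theta=0$. By Lemma 3, this gives the same steps near $X^*$.

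## 4. AN EXAMPLE ON TIES

This section is not needed for Theorem 1. It shows that the quadratic estimate fails if minimisers may be chosen arbitrarily, even when the error is measured up to the order and signs of the columns.

Suppose that a minimiser $(\theta_{jk},\theta_{kj})$ has two non-zero entries. By (3), the parameter $(1/\theta_{kj},1/\theta_{jk})$ produces the same two columns, up to sign, in the opposite order. It is therefore also a global minimiser, for either cost function.

Take any problem with $m=3$ that satisfies the hypotheses of Theorem 1. For small $\varepsilon>0$, let $X_0$ be the column normalisation of

$$X^*\begin{bmatrix}1&0&\varepsilon\\0&1&\varepsilon\\ \varepsilon&\varepsilon&1\end{bmatrix},$$

and sweep in the order $(1,2),(1,3),(2,3)$. By Lemma 3 and (4), the least-norm step on $(1,2)$ changes $E$ by $O(\varepsilon^2)$, and the least-norm minimiser on $(1,3)$ is then $-(\varepsilon,\varepsilon)+O(\varepsilon^2)$. Both of its entries are non-zero, so we may choose the exchanging minimiser instead.

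The first column is now close to $\pm x_3^*$, and its coordinate along $x_2^*$ has modulus $\varepsilon+O(\varepsilon^2)$. The remaining step, on $(2,3)$, does not touch this column. The sweep thus starts at distance $O(\varepsilon)$ from $X^*$ and ends at distance at least a positive constant times $\varepsilon$ from every joint diagonaliser in $\mathcal{OB}(3)$. The least-norm rule prevents such exchanges, much as the restriction on rotation angles does in the cyclic Jacobi eigenvalue method [4].
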